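\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Neg}{Neg}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\DT}{DT}
\DeclareMathOperator{\BP}{BP}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\inst}{inst}
\title{Which Definitions Can QBF Resolution Prove?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Every Boolean circuit has a \emph{definition}: the true quantified Boolean
formula (QBF) stating that for all values of the inputs there are consistent
values of the gates. Janota showed that definitions can be hard for
term-resolution, and that they become easy if one refutes their negation with
resolution on universal variables. This paper asks which \emph{functions} have
an easy definition, when any circuit of fan-in two may be chosen. Up to a
polynomial, the answers are four classical complexity measures. For
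term-resolution, the least proof size is decision tree size. For refutations of
Janota's negation, it is formula size in Q-resolution with a large enough
constant space bound; branching program size in Q-resolution, long-distance
Q-resolution and IRM-calc; and circuit size in QU-resolution. In particular,
there is a function with circuits of size $O(n)$ all of whose negated
definitions need $\Omega(n^2/\log^2 n)$ Q-resolution steps. We also show that
every long-distance Q-resolution refutation of a prenex CNF formula, with any
number of quantifier blocks, yields a winning strategy computable in
logarithmic space.
\end{abstract}

\section{Introduction}

A standard way to measure a logical theory is to ask which functions it proves
to be total. In bounded arithmetic the answers turn out to be complexity
classes~\cite{Buss}. The question also makes sense for the calculi behind QBF
solvers, and there it is a practical one. Encodings into QBF are full of
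variables that merely name the gates of a circuit. To show such a formula true,
a solver must in particular establish that the gates can always be given values.

Janota~\cite{Janota} showed that this can be expensive.
\emph{Term-resolution}~\cite{GNT} needs exponentially many steps even for a
circuit that copies its inputs. He proposed to negate the formula and refute the
result by \emph{Q-resolution}~\cite{KKF}, which handles that example in linear
size. For arbitrary circuits he obtained linear refutations in
\emph{QU-resolution}~\cite{VG}, and asked whether Q-resolution has them too.

A lower bound for a particular circuit can always be blamed on the circuit.
Whoever writes the encoding may add gates, reorder them, or compute the same
function in another way. This paper therefore asks about functions. Let $S(f)$
be the size of the smallest proof for \emph{any} circuit of fan-in two that
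computes $f$. We determine $S(f)$ up to a polynomial. Below, $\DT$ is decision
tree size, $\BP$ is branching program size, and all calculi except
term-resolution are applied to Janota's negation.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{6.1cm}@{\quad}l}
\hline
calculus & least proof size $S$\\
\hline
term-resolution, $\forall$Exp+Res, tree-like Q-resolution
 & $\sqrt{\DT}-1\le S\le O(\DT^2)$\\
Q-resolution in large enough constant space
 & $(\text{formula size})^{\Theta(1)}$\\
Q-resolution, long-distance Q-resolution, IRM-calc
 & $\BP/4\le S\le O(\BP^2)$\\
QU-resolution & $\Theta(\text{circuit size})$\\
\hline
\end{tabular}
\end{center}

The last row is essentially Janota's observation. The other rows say what his
remedy achieves: negation takes us from decision trees to non-uniform
logarithmic space (L/poly), and universal pivots take us from there to P/poly.
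They also give an unconditional negative answer to his question, which no
redesign of the circuit can avoid.

Proof size has been related to circuit complexity before. Beyersdorff, Bonacina,
Chew and Pich~\cite{BBCP} do so for QBF Frege systems. Beyersdorff, Blinkhorn,
Mahajan and Peitl~\cite{BBMP} characterise Q- and QU-resolution, modulo
propositional hardness, by a kind of decision list. Their characterisation is
for bounded quantifier alternation, where the two calculi are polynomially
equivalent. Negated definitions have unbounded alternation, and our
characterisation tells the two calculi apart. It also counts every inference,
with no oracle for propositional reasoning.

These works rest on \emph{strategy extraction}, which our last result improves.
Strategies can be extracted in polynomial time from Q-resolution~\cite{GVB,BJ}
and from long-distance Q-resolution~\cite{ELW,BJJW}. The decision lists
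of~\cite{BJ} read earlier universal variables, so with many quantifier blocks
they compose into deep circuits. Branching programs over the existential
variables were known for reductionless long-distance proofs~\cite{PSS} and for
merge resolution~\cite{BBM}, where they have been used for lower
bounds~\cite{BBMPS}. We show that logarithmic space suffices for unrestricted
long-distance Q-resolution, on all formulas. To our knowledge this is new even
for Q-resolution.

\section{Preliminaries}

A \emph{QCNF} is a closed prenex QBF whose matrix is a set of non-tautological
clauses. We regard the prefix as a linear order on the variables. Clauses and
terms are sets of literals, and a partial assignment is identified with the term
of literals it makes true. It \emph{satisfies} a clause if it contains one of
the clause's literals. A \emph{strategy} for the universal player gives each
universal variable as a function of the existential variables before it. It is
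\emph{winning} if it falsifies the matrix for every existential assignment.

\subsection{Calculi}

\emph{Q-resolution} derives the empty clause $\bot$ from the matrix by two
rules. \emph{Resolution} requires an existential pivot and a non-tautological
resolvent. \emph{Reduction} deletes a universal variable from a clause in which
no existential variable follows it. \emph{QU-resolution} also admits universal
pivots. \emph{Long-distance Q-resolution}~\cite{ZM,BJ} keeps existential pivots,
but lets the two premises contain complementary literals on universal variables
that follow the pivot. A clause may then contain both $u$ and $\bar u$, and
reducing $u$ deletes both.

\emph{Term-resolution} is the dual of Q-resolution. It resolves terms on
universal variables, reduces existential ones, and ends in the empty term. Its
axioms are the \emph{models}, i.e.\ the consistent terms that satisfy every
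clause.

An axiom of \emph{$\forall$Exp+Res}~\cite{JM} is an \emph{instance} of a clause
under a total assignment $\tau$ to the universal variables that falsifies the
clause's universal literals. These literals are deleted, and each existential
variable is annotated with the part of $\tau$ that precedes it. The instances
are then refuted by propositional resolution. IRM-calc is recalled in
Section~\ref{sec:irm}.

\subsection{Complexity Measures}

A proof is a sequence of lines, possibly with repetitions, in which every line
but the last is used as a premise. It is \emph{tree-like} if no line is used
twice. Its \emph{size} is the number of inferences, so a proof of size $s$ has
at most $s+1$ axiom lines, or \emph{leaves}. It has \emph{space} $k$ if, for
every $j$, at most $k$ of the first $j$ lines are premises of lines after the
$j$th.

Throughout, $f$ is a non-constant Boolean function. $\DT(f)$ is the least number
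of leaves of a decision tree for $f$, and $\BP(f)$ is the least number of query
nodes of a deterministic branching program for $f$. The families with polynomial
$\BP$ form the class L/poly~\cite{Wegener}.

\subsection{Definitions and Their Negations}

A \emph{circuit} $K$ has inputs $x_1,\dots,x_n$ and gates $g_1,\dots,g_m$, one
of which is the output. A gate is any Boolean function of at most two
\emph{arguments}, which are inputs or earlier gates. For an input assignment
$a$, the \emph{pattern} $K(a)$ is the resulting assignment to all the gates.

The \emph{clauses of a gate} $g$ form any CNF over $g$ and its arguments that
expresses the equation of $g$. There are $O(1)$ of them and each mentions $g$. A
\emph{definition} $\Def(K)$ has the clauses of all gates as its matrix. Inputs
are universal and gates are existential. The prefix lists the gates in order,
each after its arguments.

\begin{lemma}\label{lem:unique}
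If $T$ is a partial assignment to the gates and $a\cup T$ satisfies every clause
of $\Def(K)$, then $T=K(a)$.
\end{lemma}
\begin{proof}
Every total extension of $T$ obeys all gate equations on input $a$, and only
$K(a)$ does so. \qed
\end{proof}

Janota's negation $\Neg(\Phi)$~\cite{Janota} exchanges the quantifiers of
$\Phi$. For each clause $C$ it inserts an existential \emph{selector} $n_C$
directly after the last variable of $C$. Its matrix consists of
\[
 \bigvee_{C}\bar n_C \qquad\text{and}\qquad \bar l\lor n_C
 \quad\text{for all } C \text{ and } l\in C .
\]
We call the first clause the \emph{long clause}. In $\Neg(\Def(K))$ the inputs
are existential, the gates are universal, and each gate is followed by the
selectors of its clauses. A leaf $\bar l\lor n_C$ is an \emph{input axiom} or a
\emph{gate axiom} according to the variable of $l$.

\begin{definition}
For term-resolution, $S(f)$ is the least size of a proof of a definition of a
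circuit computing $f$. For the other calculi it is the least size of a
refutation of the negation of such a definition.
\end{definition}

Our lower bounds hold for every choice of clauses and prefix. Our upper bounds
put all inputs first.

\section{Term-Resolution and Decision Trees}

This section shows that term-resolution proves definitions only for functions
with small decision trees. A proof needs a leaf for every pattern of the
circuit, so we first show that few patterns imply a small tree. Patterns have
been related to decision trees in work on the energy of
circuits~\cite{UDM,DOS,SU}; we prove the form that we need.

\begin{lemma}\label{lem:patterns}
If a circuit $K$ computing $f$ has $N$ distinct patterns, then $\DT(f)\le N^2$.
\end{lemma}
\begin{proof}
We build a tree that works in rounds. It stops when the answers so far make all
gates constant. Otherwise, let $g$ be the first gate that is not constant. Its
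gate arguments are constant, so it now depends on one or two unqueried inputs.
\begin{enumerate}
\item If $g$ depends on one input, query it.
\item If $g$ depends on two, then $g=h(x,y)$ has no gate arguments. Fix $c$ such
that $h(x,c)$ depends on $x$. Query $x$. If $g$ still depends on $y$, query $y$
as a \emph{follow-up}.
\end{enumerate}
For each leaf choose an input $a$ that reaches it. Obtain $a'$ from $a$ by
overwriting every follow-up variable on the path with the constant $c$ of its
round. We claim that the pair $(K(a),K(a'))$ determines the leaf, which gives
the bound.

Suppose that the answers of the earlier rounds are known. Then so are $g$ and
the type of the present round. In type~1, the value of $g$ in $K(a)$ gives the
answer. In type~2 we have $a'(x)=a(x)$, since no variable is queried twice.
Moreover, either $a'(y)=c$ or $h(a(x),y)$ does not depend on $y$. So $g$ has the
value $h(a(x),c)$ in $K(a')$, and this reveals $a(x)$. If there is a follow-up,
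the value of $g$ in $K(a)$ then reveals $a(y)$. \qed
\end{proof}

\begin{theorem}\label{thm:dt}
For term-resolution and for $\forall$Exp+Res,
\[\sqrt{\DT(f)}-1\le S(f)\le O(\DT(f)^2).\]
\end{theorem}
\begin{proof}
For the lower bound it is enough, by Lemma~\ref{lem:patterns}, to find a
separate leaf for each pattern $K(a)$.

A term-resolution proof has a leaf consistent with
$a$~\cite[Lemma~1]{Janota}: go back from the empty term, always to a premise
consistent with $a$. By Lemma~\ref{lem:unique}, the gate literals of this leaf
are exactly $K(a)$.

A $\forall$Exp+Res refutation must use the instance of the long clause under
$K(a)$. Suppose not. Give each copy of an input its value in $a$, and give each
$n_C^\tau$ the truth value of $C$ under $a\cup\tau$. This satisfies all
instances of the binary clauses. It also satisfies the instance of the long
clause under any $\tau\ne K(a)$, because $a\cup\tau$ falsifies some $C$. So all
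leaves are satisfied, a contradiction.

For the upper bound, take an optimal tree, with $t$ leaves. For each non-root
node add a gate saying that the node is reached. It is the conjunction of the
parent's gate, if any, with an input literal. The output is a chain of
disjunctions over the accepting leaves. There are $O(t)$ gates, and the partial
assignment $\rho$ at any leaf of the tree fixes all of them, say to $\tau$.
Hence $\rho\cup\tau$ is a model.

In term-resolution, reduce this model to $\rho$ in $O(t)$ steps. Then resolve
the $t$ terms along the tree. In $\forall$Exp+Res, take instances under $\tau$,
and resolve the long clause with one clause $\bar l\lor n_C$ for each $C$, where
$l\in C\cap(\rho\cup\tau)$. This gives a clause falsified by $\rho$ in $O(t)$
steps. Again resolve along the tree, keeping a premise whenever it lacks the
pivot. \qed
\end{proof}

\section{Negation and Branching Programs}

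This section determines what is gained by refuting the negation. The gain stops
at branching programs unless universal pivots are allowed.

\subsection{From Refutations to Programs}

A resolution refutation can be read as a branching program that searches for a
falsified clause~\cite{LNNW}. We adapt this idea so that the search ignores the
universal variables and always ends in the long clause. The values of the gates
are picked up on the way.

Fix a long-distance Q-resolution refutation of $\Neg(\Def(K))$ and an input $a$.
The \emph{walk} of $a$ starts at $\bot$ and moves to premises until it reaches a
leaf.
\begin{itemize}
\item At a reduction, it moves to the only premise.
\item At a resolution on an input, it moves to the premise whose pivot literal
is false under $a$.
\item At a resolution on $n_C$, it moves to the premise containing $\bar n_C$ if
$a$ satisfies $C$ or if the other premise is a gate axiom. Otherwise it moves to
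the premise containing $n_C$.
\end{itemize}
A step of the walk \emph{shows} the gate literal $l$ if the premise not taken is
a gate axiom $\bar l\lor n_C$.

\begin{lemma}\label{lem:end}
The walk ends in the long clause.
\end{lemma}
\begin{proof}
Every line on the walk has three properties: its input literals are false under
$a$; if it contains $n_C$ positively, then $a$ does not satisfy $C$; and it is
not a gate axiom.

The first two hold for $\bot$. They are preserved because the only existential
literal a move can add is the pivot. For the third, a gate axiom cannot be
reduced, and its only existential literal is a positive selector. So it can only
be the positive premise of a resolution on that selector, and the walk then
takes the other premise.

No input axiom has both of the first two properties. This leaves the long
clause. \qed
\end{proof}

\begin{lemma}\label{lem:last}
For every gate $g$ the walk shows a literal on $g$, and the last one shown
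belongs to $K(a)$.
\end{lemma}
\begin{proof}
List the walk backwards as $L_0,\dots,L_t$, so that $L_0$ is the long clause and
step $j$ derives $L_j$ from $L_{j-1}$. For each gate on which a literal is
shown, put into $T$ the literal shown at the smallest $j$. By
Lemma~\ref{lem:unique} it suffices to prove that $a\cup T$ satisfies every
clause $C$.

Let $j$ be least such that $\bar n_C\notin L_j$. Step $j$ is a resolution on
$n_C$ at which the walk took the negative premise. So either $a$ satisfies $C$,
and we are done, or step $j$ shows some $l\in C$.

Suppose that $l\notin T$. Then $\bar l$ is shown at a step $i<j$, and so
$l\in L_i$. The variable of $l$ is universal, so it is never a pivot. It
precedes $n_C$, which occurs in all of $L_i,\dots,L_{j-1}$, so it is not reduced
from these lines. Thus $l\in L_{j-1}$. But step $j$ resolves $L_{j-1}$ with
$\bar l\lor n_C$ on a pivot that follows the variable of $l$. This is forbidden
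even in long-distance Q-resolution. \qed
\end{proof}

\begin{proposition}\label{prop:lower}
If $K$ computes $f$ and $\Neg(\Def(K))$ has a long-distance Q-resolution
refutation of size $s$, then $\BP(f)\le 4s$.
\end{proposition}
\begin{proof}
The program follows the walk and remembers one bit, the value last shown for the
output gate (initially $0$). A move needs at most two queries, because a clause
has at most two input literals. So there are at most two query nodes for each
inference and each value of the bit. \qed
\end{proof}

\subsection{From Programs to Refutations}

For the converse we eliminate the gates from last to first, as
in~\cite{Janota}. We cannot resolve on gates, so we keep a separate clause for
each combination of gate values that may still be needed.

A \emph{free run} of $K$ evaluates the gates in order, but may choose the values
of the input arguments afresh at every gate. A gate $g_j$ is \emph{live at} $i$
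if $j\le i$ and it is an argument of a gate after $g_i$. A \emph{state at} $i$
is the restriction of a free run to the gates live at $i$.

\begin{lemma}\label{lem:states}
Suppose that $K$ has $m$ gates and at most $w$ states at every $i$. Then
$\Neg(\Def(K))$, with the inputs first, has a Q-resolution refutation of size
$O(mw)$ and space $O(w)$.
\end{lemma}
\begin{proof}
Let $B_i$ be the disjunction of $\bar n_C$ over the clauses $C$ of
$g_1,\dots,g_i$. For $i=m,\dots,0$ and each state $\sigma$ at $i$, we derive a
clause $B_i\lor E_\sigma$ in which $E_\sigma$ consists of gate literals false
under $\sigma$. For $i=m$ take the long clause. For $i=0$ the result is $\bot$.

Let $\sigma$ be a state at $i-1$, and let $\alpha$ assign the input arguments of
$g_i$. Together they determine a value $v$ of $g_i$. The assignment
$\beta=\sigma\cup\alpha\cup\{g_i\mapsto v\}$ satisfies the clauses of $g_i$ and
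extends a state $\sigma'$ at $i$. Start from $B_i\lor E_{\sigma'}$. For each
clause $C$ of $g_i$, resolve with an axiom $\bar l\lor n_C$ such that
$l\in C\cap\beta$. All input and gate literals involved are false under $\beta$,
so no tautology arises. Now $g_i$ follows all remaining existential variables,
and we reduce it.

We have obtained $B_{i-1}\lor F_\alpha$, where $F_\alpha$ is false under
$\sigma\cup\alpha$. Combine these at most four clauses by resolving on the input
arguments, keeping a premise whenever it lacks the pivot. Their gate literals
are all false under $\sigma$, so these steps are legal. The result is
$B_{i-1}\lor E_\sigma$.

Each state costs $O(1)$ steps. Only the clauses for $i$ and $i-1$, and $O(1)$
others, have to be kept at any time. \qed
\end{proof}

\begin{theorem}\label{thm:bp}
For Q-resolution and for long-distance Q-resolution,
\[\BP(f)/4\le S(f)\le O(\BP(f)^2).\]
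\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, let
$v_1,\dots,v_t$ be the query nodes of an optimal program in topological order,
with $v_1$ the start. We build a circuit in $t$ rounds and maintain a
\emph{current gate} $r_v$ for each node $v$, including the two sinks. Initially
$r_{v_1}$ is a constant gate $1$, and all others are a constant gate $0$.

Let $v_i$ query $x$ and have successors $z_0,z_1$. Round $i$ adds a gate $c_i$
that copies $x$. Then, for $b=0,1$, it adds the gates
\[
 e=r_{v_i}\land[c_i=b] \qquad\text{and}\qquad r_{z_b}\lor e,
\]
and the second of these becomes the current gate of $z_b$. The output is the
final current gate of the accepting sink. This circuit computes $f$ with $5t+2$
gates.

Consider a free run, and follow the program by answering each $v_j$ with the
value of $c_j$. Let $p_i$ be the first node reached outside
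$\{v_1,\dots,v_i\}$. By induction, after round $i$ the node $p_i$ has current
gate $1$, and all other nodes outside this set have current gate $0$. No other
gates are live. So $p_i$ determines the state after round $i$, and
$(p_i,c_{i+1})$ determines the states during round $i+1$. Thus
Lemma~\ref{lem:states} applies with $w=2(t+2)$. \qed
\end{proof}

\begin{example}
A chain of exclusive-or gates has at most two states. So parity has a definition
whose negation is refuted in linear size and constant space. By
Theorem~\ref{thm:dt}, every definition of parity needs at least $2^{n/2}-1$
steps of term-resolution. The separation in~\cite{Janota} therefore survives
when the circuit may be chosen freely.
\end{example}

\subsection{Restricting the Shape of Refutations}

Two common restrictions of Q-resolution lead to smaller models of computation.

\begin{proposition}
The bounds of Theorem~\ref{thm:dt} hold for tree-like Q-resolution.
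\end{proposition}
\begin{proof}
In a tree, the last leaf of a walk determines the walk, and hence the pattern by
Lemma~\ref{lem:last}. So there are at least as many leaves as patterns, and
Lemma~\ref{lem:patterns} applies. For the upper bound, repeat the
$\forall$Exp+Res construction with the original clauses in place of their
instances, and reduce all gates before resolving along the decision tree. \qed
\end{proof}

\begin{theorem}
There is a constant $k_0$ such that for every fixed $k\ge k_0$, the measure
$S(f)$ for Q-resolution in space $k$ is polynomially related to the formula size
of $f$.
\end{theorem}
\begin{proof}
Take a refutation of size $s$ and space $k$. It has $\ell\le2s+1$ lines. For
$j=\ell,\dots,0$, the \emph{configuration} at $j$ consists of the first line of
index at most $j$ that the walk visits, or a mark if there is none, together
with the bit of Proposition~\ref{prop:lower} at that moment. For $j<\ell$ this
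line is a premise of a line after the $j$th. So there are at most $q=2k+2$
configurations at each $j$.

The configuration at $j-1$ depends only on the one at $j$ and on at most two
inputs. The statement that one configuration leads to another is a disjunction,
over the $q$ configurations halfway between them, of a conjunction of two such
statements. Recursion gives a formula for $f$ of size
$O((2q)^{\lceil\log_2\ell\rceil})$, which is polynomial in $s$.

Conversely, by the theorems of Spira~\cite{Spira} and
Barrington~\cite{Barrington}, a formula of size $F$ has an equivalent layered
branching program of width five and length $F^{O(1)}$. Order its nodes layer by
layer and use the circuit from Theorem~\ref{thm:bp}. Each $p_i$ is a sink or
lies in one of two fixed consecutive layers. So there are at most $24$ states,
and Lemma~\ref{lem:states} gives polynomial size and constant space. \qed
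\end{proof}

\subsection{Instantiation Does Not Help}\label{sec:irm}

IRM-calc~\cite{BCJ} p-simulates both long-distance Q-resolution and
$\forall$Exp+Res. Its clauses contain only existential literals. Each is
annotated with a partial map from the preceding universal variables to
$\{0,1,*\}$. The operation $\inst(\sigma,D)$ extends each annotation in $D$ by
the values of $\sigma$ on those preceding variables where the annotation is
undefined. The rules are as follows.
\begin{itemize}
\item An \emph{axiom} is the existential part of a clause, annotated with the
partial assignment that falsifies exactly its universal literals.
\item \emph{Instantiation} derives $\inst(\sigma,D)$ from $D$, for a Boolean
$\sigma$.
\item \emph{Resolution} derives $\inst(\sigma,D_1)\cup\inst(\xi,D_2)$ from
$x^{\tau\cup\xi}\lor D_1$ and $\bar x^{\tau\cup\sigma}\lor D_2$. Here
$\tau,\xi,\sigma$ have disjoint domains and $\tau$ is Boolean.
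\item \emph{Merging} replaces two copies of a literal whose annotations have the
same domain by a single copy, with $*$ wherever they differ.
\end{itemize}

\begin{theorem}\label{thm:irm}
The bounds of Theorem~\ref{thm:bp} hold for IRM-calc.
\end{theorem}
\begin{proof}
The upper bound follows from the simulation of Q-resolution in~\cite{BCJ}. It
annotates each clause as if it were an axiom. A reduction then changes nothing,
and a resolution becomes two instantiations and a resolution.

For the lower bound, note that a gate axiom is now a unit clause $n_C$ whose
annotation makes some $l\in C$ true. We also count as gate axioms all lines
obtained from these by instantiations alone. Define the walk as before, ignoring
annotations and passing through instantiations and merges. The three properties
in Lemma~\ref{lem:end} are still preserved. In particular, the premise of a merge
is not a unit, and a line instantiated from a gate axiom is itself a gate axiom.
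So the walk, listed backwards, is again $L_0,\dots,L_t$ with $L_0$ the long
clause.

Step $j$ applies some $\inst(\sigma_j,\cdot)$ to the literals inherited from
$L_{j-1}$, where $\sigma_j$ is empty for a merge. Let $\theta_j$ give each gate
the value from the first of $\sigma_1,\dots,\sigma_j$ that assigns it. Fix $C$
and follow the literal $\bar n_C$ from $L_0$ through instantiations and merges.
By induction, its annotation in $L_j$ is defined on exactly those gates before
$n_C$ that $\theta_j$ assigns, and each value is that of $\theta_j$ or is $*$.

At some step $j$ the literal, say $\bar n_C^{\tau\cup\sigma}$, is the pivot.
Either $a$ satisfies $C$, or the other premise is a gate axiom
$n_C^{\tau\cup\xi}$ whose annotation makes a literal $l\in C$ true. In the
second case let $g$ be the variable of $l$. If $\tau$ assigns $g$, the value is
Boolean, so $\theta_{j-1}(g)=\tau(g)$. If $\xi$ assigns $g$, then $\theta_{j-1}$
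does not, and $\sigma_j=\xi$ gives $\theta_j(g)=\xi(g)$. Either way $\theta_t$
makes $l$ true.

Lemma~\ref{lem:unique}, applied to the Boolean part of $\theta_t$, now gives
$\theta_t=K(a)$. So $f(a)$ is the last value that the walk sees instantiated for
the output gate. The program of Proposition~\ref{prop:lower} can remember this
value instead. \qed
\end{proof}

\subsection{What Universal Pivots Add}

\begin{proposition}[cf.~\cite{Janota}]\label{prop:qu}
For every circuit $K$ with $m$ gates, the smallest QU-resolution refutation of
$\Neg(\Def(K))$ has size $\Theta(m)$. Hence $S(f)$ is, up to a constant factor,
the circuit size of $f$.
\end{proposition}
\begin{proof}
Argue as in Lemma~\ref{lem:states}, but let $\alpha$ assign all arguments of
$g_i$ and resolve on all of them. This derives $B_{i-1}$ from $B_i$ in $O(1)$
steps. Conversely, every refutation uses the long clause, since the other
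clauses are satisfied by setting all selectors to $1$. It has at least $m$
literals, and each must be resolved away. \qed
\end{proof}

By Theorem~\ref{thm:bp}, Q-resolution matches this up to a polynomial for all
functions if and only if $\mathrm{L/poly}=\mathrm{P/poly}$. Linear proofs can be
ruled out with no assumption, by Nechiporuk's method~\cite{Nech,Wegener}.

\begin{corollary}
For every power of two $n\ge4$ there is a function with a circuit of $O(n)$ NAND
gates for which $S(f)=\Omega(n^2/\log^2n)$ in Q-resolution, long-distance
Q-resolution and IRM-calc.
\end{corollary}
\begin{proof}
Use indirect storage access. Let $n=2^k$ and $b=2^{k-\lceil\log_2k\rceil}$. The
input is a table $y$ of $n$ bits, $b$ pointers $p_1,\dots,p_b$ of $k$ bits each,
and an index $d$. The value is $y[p_d]$. Selecting $p_d$ takes $O(kb)=O(n)$
gates, and so does reading the table.

Suppose that a program has $t_j$ nodes querying $p_j$. Fixing all other
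variables leaves one of at most $(t_j+2)\bigl(k(t_j+2)^2\bigr)^{t_j}$ programs.
With $d=j$, the choices of $y$ give $2^n$ different functions of $p_j$. So
$t_j=\Omega(n/\log n)$ for each $j$, and $\BP(f)=\Omega(n^2/\log^2n)$. Apply
Theorems~\ref{thm:bp} and~\ref{thm:irm}. \qed
\end{proof}

\section{Strategies in Logarithmic Space}

The walk relies on the shape of $\Neg$. This section shows that for
long-distance Q-resolution the limit to branching programs belongs to the
calculus itself. We play round by round, as in~\cite{GVB,ELW}. Those algorithms
carry a restricted proof from one round to the next. We carry only the index of
a single line.

Fix a long-distance Q-resolution refutation $\pi$ of any QCNF, and an assignment
$a$ to its existential variables. The \emph{chosen premise} of a resolvent is
the one whose pivot literal is false under $a$.

Following~\cite{BJJW}, each universal variable $u$ of a line $D$ has an
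\emph{effective literal} $\eff(D,u)$. If $D$ contains only one literal on $u$,
it is that literal. Otherwise $D$ is not an axiom. If just one premise contains
$u$, the effective literal is taken from that premise. If two do, it is taken
from the chosen one. In this last case the premises clash on $u$, so the pivot
precedes $u$. Hence $\eff(D,u)$ depends only on existential variables before
$u$, and it is found by following one path in $\pi$. The definition also gives
the following property.
\begin{quote}
$(*)$\quad If $E$ is the chosen premise of a resolvent $D$, or the premise of a
reduction to $D$, then $\eff(E,u)=\eff(D,u)$ for every universal $u$ that occurs
in both.
\end{quote}

\begin{theorem}\label{thm:log}
Every long-distance Q-resolution refutation $\pi$ of a QCNF $\Phi$ determines a
winning strategy for the universal player whose moves are computable in
logarithmic space from $\Phi$, $\pi$ and the preceding existential values. In
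particular, each move is computed by a branching program over those values whose
size is polynomial in $|\Phi|+|\pi|$.
\end{theorem}
\begin{proof}
Let $u_1,\dots,u_r$ be the universal variables in prefix order, and let
$u_{r+1}$ mark the end of the prefix. Let $D_0$ be the last line, $\bot$. For
$i=1,\dots,r+1$, call a line $E$ an \emph{$i$-candidate} if
\begin{enumerate}
\item[(a)] all its existential literals precede $u_i$ and are false under $a$,
and
\item[(b)] every $u_j$ with $j<i$ that occurs in $E$ also occurs in $D_{i-1}$,
and $\eff(E,u_j)=\eff(D_{i-1},u_j)$.
\end{enumerate}
Let $D_i$ be the first $i$-candidate in $\pi$. The line $D_{i-1}$ is an
$i$-candidate, so $D_i$ exists and is no later than $D_{i-1}$. The strategy sets
$u_i$ so as to falsify $\eff(D_i,u_i)$, and to $0$ if $u_i$ does not occur in
$D_i$.

Computing $D_1,\dots,D_i$ in turn reads only existential variables before $u_i$.
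It needs a constant number of pointers into $\Phi$ and $\pi$. This gives the
space bound, and the configurations of the computation form the branching
program.

It remains to show that the strategy wins. Let $D=D_{r+1}$. Applying (b)
repeatedly, we find that if $u_j$ occurs in $D$, then it occurs in each of
$D_j,\dots,D_r$ with the same effective literal. So the play falsifies all
existential literals and all effective literals of $D$. It suffices to prove
that $D$ is an axiom.

Suppose that $D$ is a resolvent. The pivot is existential, so every universal
variable of the chosen premise occurs in $D$. By $(*)$ this premise is an
$(r+1)$-candidate, and it is earlier than $D$. This is impossible.

Suppose that $D$ is obtained from $E$ by reducing $u_i$. The existential
literals of $E$ are those of $D$, and they precede $u_i$. If $j<i$ and $u_j$
occurs in $E$, then it occurs in $D$ and hence in $D_{i-1}$, with the same
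effective literal throughout. So $E$ is an $i$-candidate. But $E$ is earlier
than $D$, which is no later than $D_i$. This is impossible too. \qed
\end{proof}

Negated definitions show that the theorem is tight, because they force the
strategy to evaluate the circuit. Call a negation \emph{two-sided} if it also
contains the clauses $\bar n_C\lor C$, as in the full Tseitin encoding.

\begin{lemma}\label{lem:forced}
In $\Neg(\Def(K))$, two-sided or not, every winning strategy answers with $K(a)$
when the inputs are set to $a$ and all selectors to $1$.
\end{lemma}
\begin{proof}
Let $g$ be the first gate that receives a wrong value. The clauses of the
earlier gates are true, so each selector $n_C$ before $g$ has the truth value of
$C$. Change the play after $g$ so that all remaining selectors also get the
truth values of their clauses. The moves up to $g$ are unaffected, and some
clause of $g$ is false. So the whole matrix is satisfied, a contradiction. \qed
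\end{proof}

\begin{corollary}
\begin{enumerate}
\item With two-sided negations, the families with polynomial-size definitions
and polynomial-size refutations in Q-resolution, or in long-distance
Q-resolution, are still exactly those in $\mathrm{L/poly}$.
\item For every family in $\mathrm{L/poly}$ there are polynomial-size QCNFs with
polynomial-size Q-resolution refutations such that every winning strategy has a
move that, with some variables fixed, computes the family.
\item Theorem~\ref{thm:log} fails for QU-resolution unless
$\mathrm{L/poly}=\mathrm{P/poly}$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:forced}, the move for the output gate computes $f$ once the
selectors are fixed to $1$. Item~1 now follows from Theorem~\ref{thm:log} and
the upper bound of Theorem~\ref{thm:bp}, which extra clauses do not harm. Item~2
follows from the same upper bound, and item~3 from
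Proposition~\ref{prop:qu}. \qed
\end{proof}

\section{Summary, Conclusions, and Future Work}

This paper measures QBF calculi by the functions whose definitions they prove
efficiently. Term-resolution corresponds to decision trees. Refuting the
negation by Q-resolution corresponds to branching programs, and to formulas if
space is constant. Long-distance steps and instantiation add no further
functions, whereas universal pivots give all of P/poly.

For a solver whose runs are long-distance Q-resolution refutations, this is a
limit that no heuristic removes. On any formula, a polynomial-size refutation
certifies a strategy made of polynomial-size branching programs. On negated
definitions, the missing ingredient is resolution on the gates.

The characterisations hold up to a polynomial, and we do not know whether the
quadratic upper bound in Theorem~\ref{thm:bp} can be improved. A superpolynomial
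gap between the measures $S(f)$ for Q- and QU-resolution is not proved here; we
have shown it to be equivalent to $\mathrm{L/poly}\ne\mathrm{P/poly}$. Our
results on definitions also concern only negations whose new variables are the
selectors. It would be useful to know where preprocessing and dependency schemes
fall on the same scale.

\end{document}
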